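# How Far Does the Separation Principle Reach in Remote Fusion Estimation of Correlated Wiener Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center that tracks correlated Wiener processes over one channel must decide *when* to sample and *which* sensor to read. For two sensors of equal variance, Li and Uysal showed that these decisions separate: one scheduler is best for every sampler. *How much of this principle survives in a general network?* We answer this up to constants for $N$ sensors with an arbitrary known covariance, noiseless samples, and full-history estimation. Exact separation already fails with three sensors. However, it always holds up to an *absolute constant*. We construct a deterministic online scheduler whose accumulated mean-square error (MSE), on every sequence of sampling and delivery times, is within a constant factor of the best schedule chosen in hindsight for those times. The constant is large, but it depends on neither $N$ nor the covariance. The scheduler must read the time stamps: for the worst covariance, the best scheduler that ignores them loses a factor $\Theta(\log N/\log\log N)$. Finally, for any given sampling and delivery times, the optimal MSE is within constant factors of the optimal Age of Information (AoI) of independent sources weighted by the covariance eigenvalues.

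## I. Introduction

### A. Motivation

Sampling times reflect waiting rules, random delays, outages, and energy limits. A *separation principle* lets the scheduler be designed without a model for any of these. Li and Uysal [1] established one for two correlated Wiener processes: Maximum Age First (MAF) scheduling is optimal under any sampler. They left larger networks as future work.

Larger networks raise two difficulties. *First*, the source has many time scales. Which of them deserve service depends on when later samples will be available, and the scheduler does not know this. *Second*, these scales cannot be observed separately. Each sensor reads a mixture, so error accumulated in slow components masks the fast ones. It is therefore unclear whether any single scheduler stays close to optimal for all samplers.

### B. Related Work

Bedewy et al. [3] proved exact separation for sources with a common age penalty. For weighted AoI in slotted systems, stationary randomized and max-weight policies have constant-factor guarantees [4]. Adversarial channels whose states differ across users are studied in [5]. These models have no correlation.

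For correlated Wiener sources, Ramakanth et al. [6] bound the Kalman error above and below by weighted ages. Their guarantee is for evenly spaced samples. Its factor involves ratios of variances to conditional variances, and it is unbounded under strong correlation.

The estimator in [1] fuses only the latest samples. The closest work to ours, by Li, Uysal, and Skoglund [7], treats $N$ sensors and shows that age is no longer sufficient when the full history is kept. It proposes a covariance index with a look-ahead weight matrix, but claims no approximation factor. Our index has the same form, with a fixed and differently constructed matrix.

Several tools are borrowed. Charging an algorithm's cost to itself follows the analysis of Longest Wait First in broadcast scheduling [8], [9]. Sensor subsets come from spectral sparsification [10], used as in column-based matrix reconstruction [11]. The time scales come from a standard discretization in interpolation theory [12]. Appendix C uses randomized Kaczmarz updates [13], [14].

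### C. Contributions of This Work

All results assume a known covariance, noiseless samples, and full-history estimation. Schedulers are compared on the same sampling and delivery times.

- **Separation up to a Constant:** One online scheduler is within an absolute factor $C<10^8$ of the best schedule, for every covariance, timing, and horizon (Theorem 1). We have not optimized $C$.
- **Limits of Separation:** The factor is at least $18/17$ for three sensors (Theorem 2). For schedulers that ignore time stamps, the best worst-case factor is $\Theta(\log N/\log\log N)$ (Theorem 3). Both lower bounds use unit variances, zero delays, and bursts of simultaneous samples.
- **Theoretical Insight:** Up to absolute constants, the optimal MSE is an optimal weighted AoI, with the eigenvalues as weights. When delays are independent of the source and the policy, this also solves the sampling problem up to a constant (Corollary 1).

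## II. System Model and Problem Formulation

### A. Correlated Sources

Let $\mathbf W_t\in\mathbb R^N$ be a Wiener process with $\mathbf W_0=0$ and covariance rate $Q\succeq0$ of rank $r\ge1$. Write
$$\mathbf W_t=F\mathbf B_t,\qquad F=U\Sigma,\qquad \Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r>0),$$
where $U$ has orthonormal columns and $\mathbf B_t$ is a standard Wiener process in $\mathbb R^r$. Sensor $m$ reads $f_m^\top\mathbf B_t$, where $f_m^\top$ is row $m$ of $F$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms.

### B. Network Model and Estimation

Sample $i$ is taken from sensor $a_i$ at time $S_i$ and delivered at time $D_i$. The channel is non-preemptive, so $S_0=D_0=0$ and $D_{i-1}\le S_i\le D_i$. Any such sequence with $S_i\to\infty$ is a **timing**. Waits and delays may be zero.

The covariance $P_i$ of $\mathbf B_{S_i}$ given the first $i$ samples obeys the Kalman recursion
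$$P_i^-=P_{i-1}+(S_i-S_{i-1})I,\qquad P_i=P_i^--g_ig_i^\top,\qquad g_i=\frac{P_i^-f_{a_i}}{\sqrt{f_{a_i}^\top P_i^-f_{a_i}}},\tag{1}$$
with $P_0=P_0^-=0$. Throughout, $0/0=0$. For $t\in[D_i,D_{i+1})$, the minimum MSE is $\operatorname{tr}(\Sigma^2P_i)+(t-S_i)\operatorname{tr}Q$. Let $J_T$ be its integral over $[0,T]$.

We also use the cost under instant delivery. Put $P(t)=P_i+(t-S_i)I$ on $[S_i,S_{i+1})$, and
$$J_T^\circ=\int_0^T\operatorname{tr}(\Sigma^2P(t))\,dt\le J_T .$$
For a given timing, $J_T^\star$ denotes the minimum of $J_T$ over all sequences $(a_i)$.

### C. Scheduling Policies

Sample values do not enter (1), so our schedulers ignore them. All schedulers know $Q$ and may randomize.

- An **online** scheduler chooses $a_i$ knowing $S_1,\dots,S_i$ and $D_1,\dots,D_{i-1}$. In a pull-based system, the fusion center itself sets $S_i$, so this information is available.
- A **timing-blind** scheduler draws $(a_i)$ from a law that does not depend on the timing. This class includes periodic and i.i.d. schedules. It also includes MAF, which is round robin when ties go to the least recently polled sensor.

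### D. Problem Formulation

The **loss factor** of a scheduler $\pi$ is the least $c$ such that, for every timing,
$$\limsup_{T\to\infty}\frac{\mathbb E\,J_T(\pi)}{T}\le c\,\inf_{(a_i)}\limsup_{T\to\infty}\frac{J_T((a_i))}{T}.$$
Exact separation means that some scheduler has loss factor 1.

**Problem 1.** *For the worst covariance on $N$ sensors, find the smallest loss factor of an online scheduler, and that of a timing-blind scheduler.*

## III. Separation up to a Constant

### A. A Lower Bound for Every Schedule

Fix a timing and a horizon $T$. Sums over samples include only those with $S_i\le T$.

**Lemma 1** (*Energy inequality*). *Let $X(t)\succeq0$ start at zero, grow at a constant rate $G\succeq0$, and make finitely many downward jumps $z_iz_i^\top$. For every $A\succeq0$,*
$$\sum_i(z_i^\top Az_i)^2\le2\int_0^T\operatorname{tr}(AGA\,X(t))\,dt .$$
*Moreover, every schedule satisfies $J_T\le3J_T^\circ$.*

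*Proof.* The nonnegative quantity $\operatorname{tr}(AXAX)$ starts at zero and grows at rate $2\operatorname{tr}(AGAX)$. A jump to $X^+$ lowers it by $2z^\top AX^+Az+(z^\top Az)^2\ge(z^\top Az)^2$. This proves the first claim.

Let $y_i=\min\{D_i,T\}-S_i$. Then $J_T-J_T^\circ=\sum_iy_i\,g_i^\top\Sigma^2g_i$. The first claim, with $X=P$ and $A=\Sigma^2$, gives $\sum_i(g_i^\top\Sigma^2g_i)^2\le2\sigma_1^2J_T^\circ$. Since $P(t)\succeq(t-S_i)I$ on $[S_i,D_i)$, we also have $\sigma_1^2\sum_iy_i^2\le2J_T^\circ$. Cauchy–Schwarz gives $J_T-J_T^\circ\le2J_T^\circ$. ∎

Assign a *price* $u_i\ge0$ to each sample, with $u_0=0$, and define
$$\Phi_u(t)=\sum_{j=1}^r\ \min_{i:\,S_i\le t}\big\{u_i\sigma_j+\sigma_j^2(t-S_i)\big\}.\tag{2}$$
The next lemma turns prices into a lower bound on the cost of all schedules.

**Lemma 2** (*Price bound*). *If $\sum_iu_i^2\le\beta\int_0^T\Phi_u$, then every schedule satisfies*
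$$\int_0^T\Phi_u\le2(1+\beta)J_T^\circ .$$

*Proof.* See Appendix A. ∎

To compare other quantities with $\Phi_u$, define
$$K(s)=\sum_{j=1}^r\min\{\sigma_j^2,\ s\sigma_j\},\qquad s>0.$$

**Lemma 3** (*Comparison*). *Let finitely many positive pairs $(p_\ell,w_\ell)$ satisfy $\sum_\ell\min\{w_\ell,sp_\ell\}\le cK(s)$ for all $s>0$.*

1. *For all prices and all $t$, $\ \sum_\ell\min_{i:S_i\le t}\{u_ip_\ell+w_\ell(t-S_i)\}\le c\,\Phi_u(t)$.*
2. *Suppose $w_\ell=p_\ell^2$, and consider independent sources with variance rates $w_\ell$ on the same timing. The rule that polls the largest $p_\ell\times\text{age}$ has instant-delivery cost at most $2c(1+2c)J_T^\star$, where $J_T^\star$ refers to the original source.*

*Proof.* 1) The function $b(y)=\min_i\{u_i+y(t-S_i)\}$ is concave, nondecreasing, and piecewise linear, with $b(0)=0$. On any bounded interval it is therefore a nonnegative combination of functions $\min\{y,s\}$. The claim reads $\sum_\ell p_\ell b(w_\ell/p_\ell)\le c\sum_j\sigma_jb(\sigma_j)$. It is linear in $b$, and for $b=\min\{\cdot,s\}$ it is the hypothesis.

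2) Let $J'$ be the rule's instant-delivery cost, and let $u_i$ be its largest index at sample $i$. The age of source $\ell$ at time $t\ge S_i$ is at most $u_i/p_\ell+t-S_i$. Thus $J'\le c\int_0^T\Phi_u$ by part 1. Each $u_i^2/2$ is the weighted area of a different tooth of an age curve, so $\sum_iu_i^2\le2J'$. Apply Lemma 2 with $\beta=2c$. ∎

### B. Reference Sensors at Every Time Scale

Fix $\gamma\ge2$. The function $K$ is continuous and nondecreasing, while $K(s)/s$ is nonincreasing and equals $\sum_j\sigma_j$ for small $s$.

Set $s_0=\infty$, $\kappa_0=\operatorname{tr}Q$, and $\mu_0=0$. As long as $16\mu_{\ell-1}\le\sum_j\sigma_j$, let $s_\ell$ be the largest $s$ with $K(s)\le\kappa_{\ell-1}/\gamma$ and $K(s)/s\ge16\mu_{\ell-1}$. Put $\kappa_\ell=K(s_\ell)$ and $\mu_\ell=\kappa_\ell/s_\ell$. At the first $\ell$ with $16\mu_{\ell-1}>\sum_j\sigma_j$, stop and set $L=\ell$, $s_L=\kappa_L=0$, and $\mu_L=16\mu_{L-1}$. For $1\le\ell\le L$,
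$$\kappa_\ell\le\kappa_{\ell-1}/\gamma,\qquad\mu_\ell\ge16\mu_{\ell-1},\qquad\text{with equality in at least one.}\tag{3}$$

Let $\Pi_\ell$ project onto the $k_\ell$ columns of $U$ with $\sigma_j\ge s_\ell$, and let $\tau_\ell=\|(I-\Pi_\ell)F\|_F^2$. We use the following form of [10, Thm. 3.1], obtained by taking $d=9$ and whitening on the span of the vectors.

> For any $v_1,\dots,v_N\in\mathbb R^n$, there are weights $w_m\ge0$, at most $9n$ of them nonzero, such that $\sum_mv_mv_m^\top\preceq\sum_mw_mv_mv_m^\top\preceq4\sum_mv_mv_m^\top$.

For $0<\ell<L$, we have $k_\ell\ge1$. Let $v_m$ consist of $U_{m1},\dots,U_{mk_\ell}$, followed by the norm of row $m$ of $(I-\Pi_\ell)F$. The resulting matrix $\Gamma_\ell=\operatorname{diag}(\sqrt{w_m})$ has rank at most $18k_\ell$, and
$$|y|\le|\Gamma_\ell y|\le2|y|\quad(y\in\operatorname{range}\Pi_\ell),\qquad\|\Gamma_\ell(I-\Pi_\ell)F\|_F^2\le4\tau_\ell .\tag{4}$$
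With $\Gamma_0=0$ and $\Gamma_L=I$, (4) also holds at the two ends. The support of $\Gamma_\ell$ is the set of *reference sensors* of level $\ell$. With $^+$ denoting the pseudoinverse, define
$$E_\ell=\Gamma_\ell F,\qquad X_\ell=(\Gamma_\ell\Pi_\ell)^+,\qquad M_\ell=E_\ell-\Gamma_\ell X_{\ell-1}E_{\ell-1}.\tag{5}$$
Thus $E_\ell\mathbf B_t$ lists the weighted reference readings, and $M_\ell\mathbf B_t$ is what remains after interpolating them from the preceding level.

Errors at different levels may be correlated. To control this, define
$$C_{j\ell}=(\Pi_j-\Pi_{j-1})X_\ell M_\ell\quad(1\le j\le\ell),\qquad\Omega_\ell=\sum_{j=1}^\ell2^{\ell-j}C_{j\ell}^\top C_{j\ell}.$$

**Lemma 4** (*Level decomposition*).

1. *For all $s>0$, $\ \sum_{\ell=1}^L\min\{\kappa_{\ell-1}/\gamma,\ s\mu_\ell\}\le19K(s)$. Also, $\gamma\mu_1^2\ge\kappa_0$ and $L\le3+\ln N/\ln\gamma$.*
2. *We have $F=\sum_\ell X_\ell M_\ell$, $\ \|X_\ell\|\le1$, $\ \|\Gamma_\ell X_{\ell-1}\|\le2$, and*
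$$\|M_\ell\|_F^2\le36\kappa_{\ell-1},\qquad\|E_\ell\|_*\le7\mu_\ell,\qquad\|M_\ell\|_*\le8\mu_\ell,\qquad\|C_{j\ell}\|_*\le8\mu_j .$$
3. *Let $t\ge t_1\ge\dots\ge t_L\ge0$ be fixed times. Let $b_\ell$ be any estimate of $\mathbf B_{t_\ell}$, with error $\eta_\ell=\mathbf B_{t_\ell}-b_\ell$. Then*
$$\mathbb E\Big|\mathbf W_t-\sum_\ell X_\ell M_\ell b_\ell\Big|^2\le\sum_\ell\Big(10\kappa_{\ell-1}(t-t_\ell)+4\,\mathbb E[\eta_\ell^\top\Omega_\ell\eta_\ell]\Big).\tag{6}$$

*Proof.* See Appendix B. ∎

### C. One Scheduler Serves Every Sampler

Take $\gamma=2$ and $A=(\sum_\ell M_\ell^\top M_\ell)^{1/2}$. This matrix is positive definite because $F=\sum_\ell X_\ell M_\ell$ has full column rank. It is computed once, from $Q$ alone. The scheduler $\pi_A$ polls
$$a_i\in\arg\max_m\ \frac{f_m^\top P_i^-AP_i^-f_m}{f_m^\top P_i^-f_m}.\tag{7}$$
In words, it takes the sample that most reduces $\operatorname{tr}(AP)$.

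**Theorem 1** (*Separation up to an absolute constant*). *There is an absolute constant $C<10^8$ such that, for every $N$, every covariance $Q$, every timing, and every $T$,*
$$J_T(\pi_A)\le C\,J_T^\star .$$

*Proof.* Take as prices the winning indices $u_i=g_i^\top Ag_i$. We will use the following fact: if $G\succ0$ and $Y^\top Y\preceq c^2G^2$, then
$$\|YG^{-1/2}\|_F^2=\operatorname{tr}(YG^{-1}Y^\top)\le\|YG^{-1}\|\,\|Y\|_*\le c\,\|Y\|_* .\tag{8}$$

*Step 1: A small price certifies every level.* Fix $i$, and write $P=P_i^-$ and $u=u_i$. By (7), every sensor satisfies
$$|A^{1/2}Pf_m|^2\le u\,f_m^\top Pf_m\le u\,|A^{1/2}Pf_m|\,|A^{-1/2}f_m| .$$
Hence $|A^{1/2}Pf_m|\le u|A^{-1/2}f_m|$. The rows of $E_\ell$ are multiples of the $f_m^\top$, so
$$\|E_\ell PA^{1/2}\|_F\le u\,\|E_\ell A^{-1/2}\|_F .\tag{9}$$

Put $\omega_\ell=\sqrt{8\mu_\ell}$, so that $\omega_{\ell-1}\le\omega_\ell/4$. The matrix $C_{j\ell}$ is a contraction times $M_\ell$, and $M_\ell^\top M_\ell\preceq A^2$. Thus (8) and Lemma 4 give
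$$\|M_\ell A^{-1/2}\|_F\le\omega_\ell,\qquad\|C_{j\ell}A^{-1/2}\|_F\le\omega_j .$$
By (5), $\|E_\ell A^{-1/2}\|_F\le\omega_\ell+2\|E_{\ell-1}A^{-1/2}\|_F$. Induction gives $\|E_\ell A^{-1/2}\|_F\le2\omega_\ell$. Then (5) and (9) yield
$$\|C_{j\ell}PA^{1/2}\|_F\le\|M_\ell PA^{1/2}\|_F\le u(2\omega_\ell+4\omega_{\ell-1})\le3u\omega_\ell .$$

Now use $\operatorname{tr}(YPY^\top)\le\|YPA^{1/2}\|_F\|YA^{-1/2}\|_F$ with $Y=M_\ell$ and with $Y=C_{j\ell}$. Since $\omega_j\le4^{j-\ell}\omega_\ell$,
$$\operatorname{tr}(M_\ell P_i^-M_\ell^\top)\le24u_i\mu_\ell,\qquad\operatorname{tr}(\Omega_\ell P_i^-)\le\sum_{j\le\ell}2^{\ell-j}\,3u_i\omega_\ell\omega_j\le48u_i\mu_\ell .\tag{10}$$
Both bounds also hold for $i=0$.

*Step 2: The prices satisfy the hypothesis of Lemma 2.* Define
$$c_\ell(t)=\min_{i:S_i\le t}\big\{u_i\mu_\ell+\tfrac12\kappa_{\ell-1}(t-S_i)\big\}.$$
Lemmas 3(1) and 4(1) give $\sum_\ell c_\ell(t)\le19\Phi_u(t)$.

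Whenever $S_i\le t$, we have $P(t)\preceq P_i^-+(t-S_i)I$. Choosing $i$ separately for each level and using (10),
$$\operatorname{tr}(A^2P(t))\le\sum_\ell\min_{i:S_i\le t}\{24u_i\mu_\ell+36\kappa_{\ell-1}(t-S_i)\}\le72\sum_\ell c_\ell(t)\le1368\,\Phi_u(t).$$
Lemma 1 gives $\sum_iu_i^2\le2736\int_0^T\Phi_u$. By Lemma 2,
$$\int_0^T\Phi_u\le5474\,J_T^\star .\tag{11}$$

*Step 3: The prices bound the MSE.* Fix $t$. Let $i_\ell$ attain $c_\ell(t)$, and put $t_\ell=S_{i_\ell}$. The index $i_\ell$ minimizes $u_i+y_\ell(t-S_i)$, where the slopes $y_\ell=\kappa_{\ell-1}/(2\mu_\ell)$ strictly decrease. Adding the optimality inequalities for $i_\ell$ and $i_{\ell+1}$ gives $(y_\ell-y_{\ell+1})(t_\ell-t_{\ell+1})\ge0$. Hence $t_1\ge\dots\ge t_L$.

Let $b_\ell$ be the conditional mean of $\mathbf B_{t_\ell}$ just before sample $i_\ell$. Its error covariance is $P^-_{i_\ell}$. The optimal estimator is at least as good as the one in (6), so (10) gives
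$$\operatorname{tr}(\Sigma^2P(t))\le\sum_\ell\big(10\kappa_{\ell-1}(t-t_\ell)+192u_{i_\ell}\mu_\ell\big)\le192\sum_\ell c_\ell(t)\le3648\,\Phi_u(t).$$
Integrate, then apply (11) and $J_T\le3J_T^\circ$. The theorem follows with $C=3\cdot3648\cdot5474<10^8$. ∎

### D. Age in the Eigenbasis Is Enough

Consider $r$ *virtual* independent sources with variance rates $\sigma_j^2$, and let $\Delta_j(t)$ be their ages. Their MSE is the weighted age $\sum_j\sigma_j^2\Delta_j(t)$. For a given timing, let $\mathrm{AoI}_T^\star$ be the minimum over schedules of its integral on $[0,T]$.

**Corollary 1** (*Reduction to weighted age*). *For every covariance, timing, and horizon,*
$$\tfrac1{18}\,\mathrm{AoI}_T^\star\le J_T^\star\le J_T(\pi_A)\le C\,\mathrm{AoI}_T^\star .$$
*Suppose further that the delays form a random sequence independent of the source and the policy. Consider causal, possibly randomized, policies with $S_i\to\infty$ almost surely. Take one for the virtual sources whose long-term weighted AoI is within a factor $\alpha$ of optimal. Its sampling times, used with $\pi_A$, achieve a long-term MSE within a factor $18\alpha C$ of the jointly optimal sampler, scheduler, and estimator.*

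*Proof.* By Lemma 3(2) with $c=1$, and by Lemma 1, an online rule for the virtual sources costs at most $18J_T^\star$. This gives the left inequality. For fixed prices, (2) depends only on the $\sigma_j$. Lemma 2 can therefore be applied to the virtual sources in (11), which gives the right inequality.

For the last claim, take any causal policy for the real source. Each decision depends only on data already received, so (1) is still the conditional covariance (see also [7, Thm. 3]). Run this policy on a simulated copy of $\mathbf W$, and schedule the virtual sources by the rule of Lemma 3(2). This is a causal randomized virtual policy whose expected weighted AoI is at most 18 times the real policy's MSE. Combine this with the right inequality. ∎

## IV. Limits of Separation

### A. Exact Separation Ends at Two Sensors

For two unit-variance sensors with correlation $\rho$, the conclusion of [1] remains true under full history. After a sample, only the other sensor has a nonzero error variance $v$. After a further gap $x$, polling the same sensor leaves variance $v+(1-\rho^2)x$. Switching leaves $(1-\rho^2)x+\rho^2xv/(x+v)$, which is no larger and is nondecreasing in $v$. By induction, alternation is optimal for every timing.

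**Theorem 2** (*A loss is unavoidable*). *There are three unit-variance sensors for which every online scheduler has loss factor at least $18/17$.*

*Proof.* Let sensors 1 and 2 read the same process, and let sensor 3 read an independent one. The MSE is then the weighted age of a *heavy* source of weight 2 and a *light* source of weight 1.

Use zero delays, and build the timing from two kinds of blocks. Each block ends with three simultaneous samples, which allow all ages to be reset. Starting from zero ages, the least possible block costs are as follows. Nonzero initial ages can only increase them.

| Block | Length | Interior sample times | Heavy polled first | Light polled first |
|---|---|---|---|---|
| Short | 2 | 1 | 4 | 5 |
| Long | 4 | 1, 2 | 14 | 13 |

The two blocks look identical at their first sample. Given the earlier blocks, let $p$ be the probability that the scheduler polls the heavy source there. If $p\le13/17$, append a short block, whose expected cost is at least $5-p\ge\frac{18}{17}\cdot4$. Otherwise append a long block, whose expected cost is at least $13+p\ge\frac{18}{17}\cdot13$. A schedule that knows the timing pays 4 or 13, respectively. Summing over blocks proves the claim. ∎

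### B. The Price of Ignoring Time Stamps

The two-sensor scheduler of [1] is timing-blind. The next result shows that this feature cannot be kept at a constant loss.

**Theorem 3** (*Tight loss of timing-blind scheduling*).

1. *Let $k\ge4$ be an integer with $k^{2k}\le N$. There are $N$ unit-variance sensors for which every timing-blind scheduler, even a randomized one, has loss factor at least $k/64$.*
2. *There is an absolute constant $C'$ with the following property. For every covariance on $N\ge3$ sensors, some i.i.d. scheduler satisfies $\mathbb E J_T\le C'\frac{\ln N}{\ln\ln N}J_T^\star$ for every timing and every $T$.*

*Hence the best worst-case loss factor of timing-blind scheduling is $\Theta(\log N/\log\log N)$.*

*Proof.* Part 2 is proved in Appendix C. We prove part 1 here.

*The source.* For $j=1,\dots,k$, class $j$ has $d_j=(2k)^j$ independent standard Wiener processes. Each is read by $w_j=k^{2(k-j)}$ identical sensors, so it enters the MSE through its age with weight $w_j$. Note that
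$$w_jd_j=k^{2k}(2/k)^j,\qquad h_j:=w_jd_j^2=4^jk^{2k}.$$
This uses $N_0\le k^{2k}$ sensors. To reach exactly $N$, replace each sensor by $\lfloor N/N_0\rfloor$ or $\lfloor N/N_0\rfloor+1$ copies. That changes cost ratios by at most a factor 2. It therefore suffices to prove the ratio $k/32$ for the weights $w_j$.

*The timing.* Put $n_j=kd_j$, and cut the sample indices into segments of length $n_k+N$. Among the first $n_k$ indices of a segment, some class $j$ receives at most a $1/k$ share of the expected polls. Since $n_j$ divides $n_k$, some window of $n_j$ consecutive indices there contains at most $d_j$ expected polls of class $j$.

One value of $j$ arises in infinitely many segments. Fix it, and select one such window in each of those segments. Use zero delays. Set $S_i-S_{i-1}=1$ in the selected windows, and $S_i=S_{i-1}$ elsewhere. Time then consists of phases of length $n_j$, each followed by a burst of at least $N$ simultaneous samples.

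*The blind scheduler.* A process polled $c$ times in a window has age integral at least $n_j^2/(2(c+1))$ over the phase. In class $j$, the mean of $c$ over the processes and the randomization is at most 1. By Jensen's inequality, the long-term MSE is at least $w_jd_jn_j/4=kh_j/4$.

*A better schedule.* Read all sensors in every burst. Within a phase, give class $j'\le j$ the slots that are odd multiples of $2^{j-j'}$, and use round robin inside the class. Its ages are then at most $2^{j-j'+1}d_{j'}$. All other ages are at most $n_j$. The MSE is therefore always at most
$$\sum_{j'\le j}2^{j-j'+1}h_{j'}+n_j\sum_{j'>j}w_{j'}d_{j'}\le4h_j+4h_j .$$
The ratio is at least $k/32$. ∎

Exact duplication of sensors is not essential in Theorems 2 and 3(1). Replace $Q$ by $(1-\varepsilon)Q+\varepsilon I$. Revealing the added noise can only help the scheduler under test, so its cost stays above $1-\varepsilon$ times the bound proved. The comparison schedule can read every sensor in each burst, so its cost per block or phase changes by $O(\varepsilon)$. Both bounds thus hold for positive definite covariances, up to an arbitrarily small loss.

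## V. Conclusion

For noiseless correlated Wiener sources with known covariance and full-history estimation, the separation principle of [1] extends to every network up to an absolute constant. A loss is unavoidable with three sensors. It grows to $\Theta(\log N/\log\log N)$ in the worst case if the scheduler ignores time stamps. These results settle the order of growth in Problem 1, but not the best online constant, which lies between $18/17$ and $10^8$. Narrowing that gap and allowing sensor-dependent delays remain open.

## Appendix A: Proof of Lemma 2

Fix a schedule, with $P$ and $g_i$ given by the Kalman recursion (1); see [2]. Simultaneous samples are processed in index order.

Define $\Lambda(t)$ backward in time from $\Lambda(T)=0$. Between samples, $\dot\Lambda=-\Sigma^2$. If $\Lambda_i^+$ is its value just after sample $i$, its value just before is
$$\Lambda_i^-=\Lambda_i^+-z_iz_i^\top,\qquad z_i=\Lambda_i^+g_i\big/\sqrt{g_i^\top\Lambda_i^+g_i}.$$
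Then $\Lambda\succeq0$ and $\Lambda_i^-g_i=0$.

The quantity $\operatorname{tr}(P\Lambda)$ vanishes at both ends of $[0,T]$. Between samples, its derivative is $\operatorname{tr}\Lambda-\operatorname{tr}(\Sigma^2P)$. It does not decrease at a sample, because
$$\operatorname{tr}(P_i^-\Lambda_i^-)=\operatorname{tr}(P_i\Lambda_i^-)\le\operatorname{tr}(P_i\Lambda_i^+).$$
Hence $\int_0^T\operatorname{tr}\Lambda\le J_T^\circ$. Lemma 1, applied to $\Lambda$ in reversed time with $G=\Sigma^2$ and $A=\Sigma^{-1}$, now gives
$$\sum_i(z_i^\top\Sigma^{-1}z_i)^2\le2J_T^\circ .$$

Let $H(t)$ be diagonal with entries $\min_i\{u_i/\sigma_j+t-S_i\}$, where $i$ ranges over 0 and the samples processed so far. Then $H(0)=0$, and between samples $\dot H=I$ and $\operatorname{tr}(\Sigma^2H)=\Phi_u$. At sample $i$, we have $H_i^+\preceq H_i^-$ and $H_i^+\preceq u_i\Sigma^{-1}$.

The quantity $\operatorname{tr}(H\Lambda)$ also vanishes at both ends. Its derivative is $\operatorname{tr}\Lambda-\Phi_u$, and its jump at sample $i$ is at most
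$$\operatorname{tr}\big(H_i^+(\Lambda_i^+-\Lambda_i^-)\big)\le u_i\,z_i^\top\Sigma^{-1}z_i .$$
Write $\mathcal I=\int_0^T\Phi_u$, which is finite. Summing the changes, and using Cauchy–Schwarz and the hypothesis,
$$\mathcal I\le J_T^\circ+\sqrt{2\beta\,\mathcal I\,J_T^\circ}\le(1+\beta)J_T^\circ+\mathcal I/2 .$$
This proves the lemma. ∎

## Appendix B: Proof of Lemma 4

For $0<\ell<L$, put $m_\ell=\sum_{j\le k_\ell}\sigma_j$. Then $\kappa_\ell=s_\ell m_\ell+\tau_\ell$ and $k_\ell\le m_\ell/s_\ell$. Hence
$$\tau_\ell\le\kappa_\ell,\qquad m_\ell\le\mu_\ell,\qquad\sqrt{k_\ell\tau_\ell}\le\frac{\sqrt{s_\ell m_\ell\,\tau_\ell}}{s_\ell}\le\frac{\mu_\ell}2 .\tag{12}$$
Also $\tau_0=\kappa_0$ and $\tau_L=0$.

*Part 1.* Let $s_\ell\le s<s_{\ell-1}$. Then $\kappa_\ell\le K(s)$ and $s\mu_{\ell-1}\le K(s)$. By (3), the terms of index below $\ell$ sum to at most $\frac{16}{15}K(s)$. The terms of index above $\ell$ sum to at most $2\kappa_\ell/\gamma\le K(s)$. Term $\ell$ is at most $\kappa_\ell$ or at most $16s\mu_{\ell-1}$, according to which equality holds in (3). The total is at most $19K(s)$.

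We have $\kappa_1=\kappa_0/\gamma$ and $s_1<\sigma_1$. Thus $\gamma\mu_1^2/\kappa_0=\mu_1^2/\kappa_1=K(s_1)/s_1^2\ge1$.

If $L\ge3$, then (3) gives $\mu_{L-2}^2/\kappa_{L-2}\ge\gamma^{L-3}$. The stopping rule and (12) give
$$16\mu_{L-2}\le\sum_j\sigma_j\le\mu_{L-2}+\sqrt{N\kappa_{L-2}} .$$
Hence $\gamma^{L-3}\le N$.

*Part 2.* By (4), $\|X_\ell\|\le1$ and $X_\ell\Gamma_\ell\Pi_\ell=\Pi_\ell$. The range of $X_\ell$ lies in that of $\Pi_\ell$, and these ranges increase with $\ell$. Hence $\|\Gamma_\ell X_{\ell-1}\|\le2$.

Put $F_\ell=X_\ell E_\ell$. Then $F_0=0$, $F_L=F$, and $M_\ell=\Gamma_\ell(F-F_{\ell-1})$. It follows that $X_\ell M_\ell=F_\ell-F_{\ell-1}$, and these matrices sum to $F$. Moreover,
$$F-F_\ell=(I-\Pi_\ell)F-X_\ell\Gamma_\ell(I-\Pi_\ell)F .\tag{13}$$
The two terms have orthogonal ranges, so $\|F-F_\ell\|_F^2\le5\tau_\ell$.

The first $k_\ell$ columns of $(I-\Pi_{\ell-1})F$ lie in the range of $\Pi_\ell$, and the others are columns of $(I-\Pi_\ell)F$. Thus (4) gives $\|\Gamma_\ell(I-\Pi_{\ell-1})F\|_F\le2\sqrt{\tau_{\ell-1}}$. Using (13) at level $\ell-1$,
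$$\|M_\ell\|_F\le2\sqrt{\tau_{\ell-1}}+2\cdot2\sqrt{\tau_{\ell-1}}=6\sqrt{\tau_{\ell-1}} .$$

For $0<\ell<L$, split $E_\ell=\Gamma_\ell\Pi_\ell F+\Gamma_\ell(I-\Pi_\ell)F$. The second term has rank at most $18k_\ell$, so (4) and (12) give
$$\|E_\ell\|_*\le2m_\ell+2\sqrt{18k_\ell\tau_\ell}\le7\mu_\ell .$$
Also $\|E_L\|_*=\sum_j\sigma_j<\mu_L$. Therefore
$$\|C_{\ell\ell}\|_*\le\|M_\ell\|_*\le7\mu_\ell+14\mu_{\ell-1}\le8\mu_\ell .$$
For $j<\ell$, the matrix $C_{j\ell}$ has rank at most $k_j$ and Frobenius norm at most $6\sqrt{\tau_j}$. By (12), $\|C_{j\ell}\|_*\le3\mu_j$.

*Part 3.* With $t_0=t$, the estimation error equals
$$\sum_\ell(F-F_{\ell-1})(\mathbf B_{t_{\ell-1}}-\mathbf B_{t_\ell})\;+\;\sum_j\sum_{\ell\ge j}C_{j\ell}\eta_\ell .$$
The increments in the first sum are independent, so its second moment is at most $5\sum_\ell\kappa_{\ell-1}(t-t_\ell)$.

In the second sum, different values of $j$ give orthogonal vectors. Cauchy–Schwarz with weights $2^{j-\ell}$ bounds its squared norm by
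$$2\sum_j\sum_{\ell\ge j}2^{\ell-j}|C_{j\ell}\eta_\ell|^2=2\sum_\ell\eta_\ell^\top\Omega_\ell\eta_\ell .$$
The inequality $|x+y|^2\le2|x|^2+2|y|^2$ now gives (6). ∎

## Appendix C: Proof of Theorem 3(2)

Use the levels with $\gamma=\ln N/\ln\ln N\ge e$. Since $\ln\gamma\ge\frac12\ln\ln N$, Lemma 4 gives $L\le4\gamma$.

*The scheduler.* For each $\ell$, stack the matrices $E_\ell$, $E_{\ell-1}$, and $\varepsilon F$. Each row $\phi^\top$ of the stack is a multiple of some $f_m^\top$. Let $G_\ell=(\sum_\phi\phi\phi^\top)^{1/2}\succ0$. By Lemma 4(2), $\varepsilon>0$ can be chosen so that $\operatorname{tr}G_\ell\le8\mu_\ell$. By (5), $M_\ell^\top M_\ell\preceq5G_\ell^2$.

At each sample, independently choose a level $\ell$ uniformly. Then choose a row $\phi$ of its stack with probability $\phi^\top G_\ell^{-1}\phi/\operatorname{tr}G_\ell$, and poll the corresponding sensor. These probabilities sum to one, and the schedule is i.i.d.

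*One filter per level.* Level $\ell$ keeps an estimate $b$ of $\mathbf B$, initially zero. On its own turns, it updates
$$b\leftarrow b+G_\ell^{-1}\phi\,\frac{\phi^\top(\mathbf B_{S_i}-b)}{\phi^\top G_\ell^{-1}\phi}.$$
Each sample thus multiplies its error by an independent random matrix $R$, which equals $I$ on the other turns. Let $\Psi(Y)=\mathbb E[RYR^\top]$. A direct calculation gives
$$\Psi(G_\ell^{-1})=G_\ell^{-1}-\frac{I}{L\operatorname{tr}G_\ell}.$$
Since $\Psi$ is linear and preserves positivity, telescoping gives $\sum_{d\ge0}\Psi^d(I)\preceq8L\mu_\ell G_\ell^{-1}$.

Put $\theta_\ell(d)=\operatorname{tr}(\Omega_\ell\Psi^{d-1}(I))\ge0$. By (8) and Lemma 4(2),
$$\sum_{d\ge1}\theta_\ell(d)\le8L\mu_\ell\sum_{j\le\ell}2^{\ell-j}\,8\sqrt5\,\mu_j\le168L\mu_\ell^2 .\tag{14}$$

Let $x_i$ be the length of $[S_i,S_{i+1})\cap[0,T]$, and set $S_i=x_i=0$ for $i<0$. If $S_i\le T$, the filter's error $\eta$ just before sample $i$ satisfies
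$$\mathbb E[\eta^\top\Omega_\ell\eta]=\sum_{d\ge1}\theta_\ell(d)\,x_{i-d}.\tag{15}$$
For $i\le0$ we use the estimate zero, whose error is zero.

*Two facts about the gaps.* Define
$$\chi(d)=\sum_ix_ix_{i-d},\qquad V(q)=\sum_{|d|<q}(1-|d|/q)\,\chi(d).$$
Let $i(t)$ be the last sample taken by time $t$. The integral of $t-S_{i(t)-h}$ over $[0,T]$ is $\chi(0)/2+\chi(1)+\dots+\chi(h)$. Hence
$$\frac1q\sum_{h=0}^{q-1}\int_0^T(t-S_{i(t)-h})\,dt=\frac{V(q)}2 .\tag{16}$$

Next, put $y_i=x_i+\dots+x_{i+q-1}$. For every integer $h$,
$$\sum_d\Big(1-\frac{|d-h|}q\Big)_{\!+}\chi(d)=\frac1q\sum_iy_iy_{i-h}\le\frac1q\sum_iy_i^2=V(q).$$
The triangular weights centered at $h$ and $h+q$ sum to one on $[h,h+q]$. Therefore
$$\sum_{d=h}^{h+q-1}\chi(d)\le2V(q).\tag{17}$$

*The cost of the scheduler.* Let $q_\ell=\lceil\gamma\mu_\ell^2/\kappa_{\ell-1}\rceil$. This sequence is nondecreasing, and Lemma 4(1) gives $q_\ell\le2\gamma\mu_\ell^2/\kappa_{\ell-1}$.

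For $v\in[0,1)$, apply (6) with $b_\ell$ equal to the level-$\ell$ estimate just before sample $i(t)-\lfloor vq_\ell\rfloor$. The corresponding times are ordered as required, and the optimal estimator is at least as good as this one. Average over $v$ and integrate over $t$. By (14)–(17),
$$\mathbb EJ_T^\circ\le\sum_\ell\Big(5\kappa_{\ell-1}+\frac{8\cdot168\,L\mu_\ell^2}{q_\ell}\Big)V(q_\ell)\le5381\sum_\ell\kappa_{\ell-1}V(q_\ell).\tag{18}$$

*Comparison with the optimum.* Consider independent sources in $L$ groups. Group $\ell$ has $q_\ell$ sources, each of variance rate $\kappa_{\ell-1}/(\gamma q_\ell)$. Since $\sqrt{q_\ell\kappa_{\ell-1}/\gamma}\le\sqrt2\,\mu_\ell$, Lemma 4(1) shows that these sources satisfy the hypothesis of Lemma 3 with $c=27$. Some schedule for them therefore has instant-delivery cost at most $2970J_T^\star$.

Under any schedule, the $(h+1)$-th freshest source in a group has age at least $t-S_{i(t)-h}$. By (16), group $\ell$ costs at least $\kappa_{\ell-1}V(q_\ell)/(2\gamma)$. Thus
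$$\sum_\ell\kappa_{\ell-1}V(q_\ell)\le5940\,\gamma\,J_T^\star .$$
Together with (18) and $J_T\le3J_T^\circ$, this gives $\mathbb EJ_T\le C'\gamma J_T^\star$ for an absolute constant $C'$. ∎
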